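# A Product Law for Noise Amplification in the Completion of Nested Low-Rank Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much noise is amplified at the sample counts with which Ashraphijuo and Wang complete a matrix whose columns lie in $k$ nested subspaces. We assume standard Gaussian coefficients, rank $r$ and $m\ge 2r$ rows, and we measure amplification by the geometric mean of a normalized Cramér–Rao bound for the largest subspace. Our lower bounds hold for every finitely completable sampling pattern and are products over the subspaces.

The known conditions require each block of columns to supply as many constraints as its subspace adds unknowns. Suppose that the ranks increase in equal steps $d$. With $1+\varepsilon$ times the minimum number of constraints, for fixed $\varepsilon$, the least amplification under this requirement is asymptotic to $(1+\frac1{k\varepsilon})^k$ as $r$ and $m/r$ tend to infinity. Without the requirement it tends to $1+\frac1\varepsilon$. At the count used in the known uniqueness theorem, every pattern that meets the requirement has amplification at least $(cd/k)^k$. For $d\ge k\ge2$ this is tight up to the absolute constant $c$, and it can be exponential in $\sqrt r$, while another pattern of no larger size achieves $1+2d$. The upper bounds assume that each block has enough columns.

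## Introduction

Recovering a low-rank matrix from some of its entries is a basic task in signal processing and data analysis (Candès and Recht 2009). One line of work asks which sampling patterns leave a generic matrix with finitely many completions, or with only one (Király, Theran, and Tomioka 2015; Pimentel-Alarcón, Boston, and Nowak 2016; Tsakiris 2023). Ashraphijuo and Wang (2018; 2019) took up this question for matrices whose columns form $k$ blocks lying in nested subspaces $S_1\subset\dots\subset S_k$. Their deterministic conditions use only slightly more samples than there are unknowns. We ask whether results of this kind can be strengthened to withstand noise.

Earlier work on noise falls into three groups.

- For a single subspace, there are oracle and Cramér–Rao bounds (Candès and Plan 2010; Tang and Nehorai 2011), minimax bounds for non-uniform patterns (Foucart et al. 2021), and numerical studies of how oversampling affects the condition number (Breiding and Vannieuwenhoven 2022).
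- In linear regression with $p$ unknowns and $n$ samples, Mourtada (2022) showed that every design distribution has minimax excess risk at least $\sigma^2p/(n-p+1)$, which Gaussian designs nearly attain. This is the closest model for our results.
- Triangular Gaussian matrices have exponentially large inverses (Viswanath and Trefethen 1998), and the spectra of staircase-shaped random matrices have been studied in detail (Forrester and Wang 2017; Cunden, Ligabò, and Monni 2023). Such matrices describe our problem when all constraints come from fully sampled columns.

To our knowledge, no lower bound that compounds over nested subspaces was known for general patterns. We prove two such bounds, for Gaussian coefficients and $m\ge2r$. Theorem 1 has the exact constant in an asymptotic regime. Theorem 2 is non-asymptotic and loses an absolute constant per factor. Theorem 3 matches them with explicit patterns.

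The product arises because the error in $S_{i-1}$ acts as additional noise in the equations of block $i$. It is not evident that this is unavoidable: an estimator may use all blocks jointly, and a pattern may mix the rows differently in every column. Our bounds cover both possibilities.

## Problem Statement

Fix integers $0=r_0<r_1<\dots<r_k=r$, $0=n_0<n_1<\dots<n_k$ and $m\ge2r$. Put $d_i=r_i-r_{i-1}$ and $\mu=m-r$, and suppose that $n_i-n_{i-1}\ge d_i$. *Block* $i$ consists of columns $n_{i-1}+1,\dots,n_i$.

The data matrix is $U=VT$. Here $V\in\mathbb R^{m\times r}$ has orthonormal columns, the first $r_i$ of which span $S_i$. It is fixed and generic, meaning that it avoids a null set. For $j$ in block $i$, the entry $t_{pj}$ of $T$ is standard Gaussian if $p\le r_i$ and zero otherwise, and these entries are independent. The sampling pattern $\Omega$ does not depend on $T$. A *completion* agrees with $U$ on $\Omega$, and its first $n_i$ columns have rank $r_i$ for every $i$.

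**Assumption 1:** For almost every $(V,T)$ there are finitely many completions.

Every column of block $i$ then has at least $r_i$ samples. Each further sample is called a *constraint*. Let $K_i$ be the number of constraints in block $i$, and let $N'_i=d_i(m-r_i)$ be the number of unknowns in $S_i$ given $S_{i-1}$. Put $K=\sum_iK_i$ and $N'=\sum_iN_i'$.

**Definition 1.** The *surplus* from block $i$ onward is
$$\delta_i=\frac1\mu\sum_{l\ge i}(K_l-N'_l).$$
The pattern is *blockwise sufficient* if $K_i\ge N'_i$ for all $i$. In that case $\delta_i\le\delta_1=(K-N')/\mu$.

The conditions in Theorems 1 and 2 of Ashraphijuo and Wang (2018) imply blockwise sufficiency. Both ask for $N'$ constraints, and inequality (3) of that paper allows at most $N_i'$ of them in block $i$. Hence exactly $N_i'$ lie there. Their Theorem 2, on uniqueness, uses $N'+\sum_i(m-r_i)$ constraints in all.

Now add independent $N(0,\sigma^2)$ noise to the samples. For $r_{i-1}<p\le r_i$ put $\mathcal X_p=S_i^\perp$. The matrices of the model near $U$ are parametrized as $(V+X)(T+\dot T)$, where column $x_p$ of $X$ lies in $\mathcal X_p$ and $\dot T$ has the zero pattern of $T$. Let the columns of $Q$ be an orthonormal basis of $S_k^\perp$. To leading order, $\|Q^*X\|_F^2$ is the sum of the squared principal angles through which $S_k$ moves.

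**Definition 2.** Let $\sigma^2C$ be the $X$-block of the inverse Fisher information matrix at $X=0$, $\dot T=0$. The *noise amplification* and its *typical value* are
$$\mathcal A=1+\frac1\mu\sum_{p=1}^r\operatorname{tr}(Q^*C_{pp}Q),\qquad \mathcal A_{\rm typ}=\exp\mathbb E\log\mathcal A\le\mathbb E\mathcal A .$$

The Cramér–Rao bound for $S_k$ is thus $\sigma^2\mu(\mathcal A-1)$. As $\sigma\to0$, no estimator improves on it in the local minimax sense (van der Vaart 1998, Chapter 8). To leading order, a new noisy column from $S_k$ has mean squared distance $\sigma^2\mu\mathcal A$ from an efficient estimate of $S_k$, against $\sigma^2\mu$ from $S_k$ itself.

The quantity $\mathcal A$ also bounds the error in the entries. A first-order perturbation of $U$ satisfies $Q^*\dot U=Q^*XT$. If the last block has $n\ge2r$ columns, the least singular value of its coefficient matrix is of order $\sqrt n$ with high probability. The Cramér–Rao bound per entry of that block is then at least a constant times $\sigma^2(\mathcal A-1)$.

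We treat the following two problems.

**Problem (i):** Given only the counts $K_1,\dots,K_k$, bound $\mathcal A$ from below for every pattern.

**Problem (ii):** Given a limit on $K$, find the least amplification with and without blockwise sufficiency.

## Lower Bounds for Every Sampling Pattern

In this section, we first express $C$ through a block triangular map. We then show that each block multiplies a certain determinant by a factor controlled by one trace. Gaussian integration by parts bounds this trace by the surplus and an error term, which gives Theorem 1. Finally, we remove the error term by perturbing $T$ into the complex domain, which gives Theorem 2. Assumption 1 is in force throughout.

### Geometry

For $j$ in block $i$, let $\mathcal Z_j$ be the space of vectors in $S_i^\perp$ that are supported on the sampled rows of column $j$. Let $P_j$ be the orthogonal projection onto $\mathcal Z_j$. Define
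$$J:\bigoplus_p\mathcal X_p\to\bigoplus_j\mathcal Z_j,\qquad (JX)_j=\sum_pt_{pj}P_jx_p .$$
Note that $\mathcal Z_j\subseteq\mathcal X_p$ whenever $t_{pj}\neq0$. We write $J$ as a matrix using fixed orthonormal bases of the summands.

**Lemma 1.** *The dimensions of the spaces $\mathcal Z_j$ in block $i$ add up to $K_i$. With probability one, $J$ is injective and $C=(J^*J)^{-1}$.*

*Proof.* The differential of the sampling map sends $(X,\dot T)$ to the sampled part of $XT+V\dot T$. If it had a kernel at generic points, the constant rank theorem would give a curve of completions through almost every $U$. So it is injective with probability one.

The Fisher information is $\sigma^{-2}$ times the Gram matrix of this differential. By the Schur complement formula, $C^{-1}$ is the quadratic form
$$X\mapsto\min_{\dot T}\|(XT+V\dot T)_\Omega\|^2.$$
Column $j$ of $V\dot T$ ranges over $S_i$. By genericity, the restriction of $S_i$ to the sampled rows has dimension $r_i$, and its orthogonal complement there is $\mathcal Z_j$. This gives the dimension count and shows that the minimum is $\|JX\|^2$. ∎

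When the $d_i$ are small it is useful to merge blocks. On a first reading one may take every layer below to be a single block.

**Definition 3.** Divide the blocks into $g$ runs of consecutive blocks, called *layers*. If layer $l$ consists of blocks $i,\dots,i'$, put
$$W_l=\{r_{i-1}+1,\dots,r_{i'}\},\qquad w_l=|W_l|,\qquad\bar\delta_l=\delta_i .$$
A position $(p,j)$ *crosses cut $l$* if $p\in W_1\cup\dots\cup W_{l-1}$ and column $j$ lies in layer $l$ or later. It is a *crossing position* if it crosses some cut.

Every crossing position carries a Gaussian entry. Separating the layers before $l$ from the others gives
$$J=\begin{pmatrix}J_{11}&0\\J_{21}&J_{22}\end{pmatrix},\tag{1}$$
and the entries of $T$ that cross cut $l$ occur only in $J_{21}$. The *excess* of a matrix of the form (1) is the number of rows of $J_{22}$ minus its number of columns. Here the excess is $\mu\bar\delta_l$. It is nonnegative because $J_{22}$ is injective.

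**Lemma 2.** *In a matrix of the form (1) with excess $h\ge0$, every minor that uses all columns has degree at most $h$ in the entries of $J_{21}$.*

*Proof.* In a nonzero term of the determinant, each column of $J_{22}$ occupies one of the lower rows. At most $h$ lower rows remain. ∎

We will also evaluate $J$ at complex matrices $T$ with the same zero pattern, complexifying all spaces. Some maximal minor of $J$ is a nonzero polynomial. Hence $J$ remains injective with probability one whenever the free entries of $T$ are independent and have no atoms.

### Recursion over the Layers

**Definition 4.** Fix $\lambda\ge0$. For $R\subseteq\{1,\dots,r\}$, let $J^R$ be the restriction of $J$ to the $X$ with $x_p=0$ for all $p\in R$. Put
$$C^R=(\lambda I+J^{R*}J^R)^{-1},\qquad\Gamma^R=I-J^RC^RJ^{R*},\qquad M_l^R=I_m+\sum_{p\in W_1\cup\dots\cup W_l}C^R_{pp}.$$
We extend $C^R$ by zero, and we regard the blocks $C^R_{pp}$ and $\Gamma^R_{jj'}$ as $m\times m$ matrices in the same way. A pair $(R,p)$ is *admissible at layer $l$* if $p\in W_l\setminus R$ and $R\subseteq W_l\cup\dots\cup W_g$. For such a pair put
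$$\xi(R,p)=\operatorname{tr}\big[(C^R_{pp})^+M_{l-1}^{R\cup\{p\}}\big],$$
where $+$ denotes the pseudoinverse.

We have $0\preceq\Gamma^R\preceq I$. Also, if $F\succ0$ and $E$ has orthonormal columns, then
$$E(E^*FE)^{-1}E^*\preceq F^{-1},\tag{2}$$
because multiplying the left side by $F^{1/2}$ on both sides gives an orthogonal projection. In particular, $C^R$ decreases as $R$ grows.

Our potential is
$$f(M)=\frac1\mu\log\det(Q^*MQ),$$
which is increasing and concave. Angle brackets denote averages over auxiliary random indices, which are independent of $T$.

**Lemma 3.** *(a) If $(R,p)$ is admissible at layer $l$, then*
$$f(C_{pp}^R)\ge f\big(M_{l-1}^{R\cup\{p\}}\big)+\log\frac{\mu}{\xi(R,p)} .$$
*(b) Let $R\subseteq W_{l+1}\cup\dots\cup W_g$. For $a\le l$ draw $p_a\in W_a$ uniformly and independently, and put $\xi_a=\xi(R\cup\{p_{a+1},\dots,p_l\},p_a)$. Then*
$$f(M_l^R)\ge\Big\langle\sum_{a=1}^l\log\Big(1+\frac{w_a\mu}{\xi_a}\Big)\Big\rangle .$$

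*Proof.* Write $B=C^R_{pp}$, $M=M_{l-1}^{R\cup\{p\}}$ and $\xi=\xi(R,p)$. The matrix $B$ is positive definite on $\mathcal X_p\supseteq S_k^\perp$. Let $y_1,\dots,y_\mu>0$ be the eigenvalues of $(Q^*BQ)^{-1}Q^*MQ$. By (2), their sum is at most $\operatorname{tr}(B^+M)=\xi$. The functions $-\log y$ and $\log(1+w_l/y)$ are convex and decreasing, so
$$f(B)-f(M)=-\frac1\mu\sum_e\log y_e\ge\log\frac\mu\xi,$$
$$f(M+w_lB)-f(M)=\frac1\mu\sum_e\log\Big(1+\frac{w_l}{y_e}\Big)\ge\log\Big(1+\frac{w_l\mu}\xi\Big).\tag{3}$$
The first line is (a). For (b), the monotonicity of $C^R$ gives
$$M_l^R=M_{l-1}^R+\sum_{p\in W_l}C_{pp}^R\succeq\frac1{w_l}\sum_{p\in W_l}\Big(M_{l-1}^{R\cup\{p\}}+w_lC^R_{pp}\Big).$$
Apply $f$, use concavity and (3), and induct on $l$, starting from $f(I_m)=0$. ∎

### Integration by Parts

It remains to bound $\mathbb E\xi$. Lemmas 4, 5 and 6 concern a pair $(R,p)$ that is admissible at layer $l$. We write $J',C',\Gamma'$ for the matrices with superscript $R\cup\{p\}$ and split them at cut $l$. The excess of $J'$ is
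$$h\le\mu\bar\delta_l+m(|R|+1).\tag{4}$$
Let $\alpha=(q,j)$ run over the positions that cross cut $l$. Put $B_\alpha=\partial J'/\partial t_\alpha$, whose only nonzero block is $P_j$, and
$$\Sigma=\sum_\alpha\operatorname{tr}(B_\alpha^*\Gamma'B_\alpha C')=\sum_{(q,j)}\operatorname{tr}(\Gamma'_{jj}C'_{qq})\ge0.$$

The next lemma is a block form of the leave-one-out step behind the negative second moment identity (Tao and Vu 2010).

**Lemma 4.** *If the free entries of $T$ are independent, centered and without atoms, and $\mathbb E|t_{pj}|^2\le\nu$, then*
$$\mathbb E\,\xi(R,p)\le\lambda\,\mathbb E(m+\operatorname{tr}C'_{11})+\nu\,\mathbb E(\operatorname{tr}\Gamma'_{22}+\Sigma).$$

*Proof.* Since $\mathcal Z_j\subseteq\mathcal X_p$ whenever $t_{pj}\ne0$, the Schur complement formula gives
$$(C_{pp}^R)^+=\lambda I_{\mathcal X_p}+\sum_{j,j'}\bar t_{pj}t_{pj'}\Gamma'_{jj'} .$$
Neither $\Gamma'$ nor $M=M_{l-1}^{R\cup\{p\}}$ involves row $p$ of $T$, and that row vanishes on the layers before $l$. Averaging over it bounds the mean of $\xi(R,p)$ by $\lambda\operatorname{tr}M+\nu\sum_j\operatorname{tr}(\Gamma'_{jj}M)$, where $j$ runs over layers $l,\dots,g$. Now substitute the definition of $M$. ∎

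**Lemma 5.** *For the real Gaussian matrix $T$ and $\lambda>0$,*
$$\mathbb E\,\xi(R,p)\le h+\lambda m+(1+\lambda)\,\mathbb E\operatorname{tr}C^\emptyset .$$

*Proof.* Put $H=C'J'^*$. Then $J'H=I-\Gamma'$ and $HJ'=I-\lambda C'$. Since $J'_{12}=0$,
$$\sum_\alpha t_\alpha\operatorname{tr}(B_\alpha H)=\operatorname{tr}(J'_{21}H_{12})=\operatorname{tr}(J'H)_{22}-\operatorname{tr}(HJ')_{22}=h-\operatorname{tr}\Gamma'_{22}+\lambda\operatorname{tr}C'_{22}.\tag{5}$$
Differentiation gives
$$\frac{\partial H}{\partial t_\alpha}=C'B_\alpha^*\Gamma'-HB_\alpha H .\tag{6}$$
Both $H$ and this derivative are bounded, because $\lambda>0$. By Gaussian integration by parts (Stein 1981), the left side of (5) has mean $\mathbb E\Sigma-\mathbb E\sum_\alpha\operatorname{tr}[(B_\alpha H)^2]$. Moreover,
$$\sum_\alpha\operatorname{tr}[(B_\alpha H)^2]=\sum_{(q,j)}\operatorname{tr}[(P_jH_{qj})^2]\le\|H\|_F^2\le\operatorname{tr}C' .$$
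Hence $\mathbb E(\operatorname{tr}\Gamma'_{22}+\Sigma)\le h+\lambda\mathbb E\operatorname{tr}C'_{22}+\mathbb E\operatorname{tr}C'$. The claim follows from Lemma 4 with $\nu=1$, since $C'\preceq C^\emptyset$. ∎

We can now state the first lower bound.

**Theorem 1.** *Suppose that Assumption 1 holds. For every division into layers,*
$$\mathcal A_{\rm typ}\ge\prod_{l=1}^g\Big(1+\frac{w_l}{\bar\delta_l+\theta}\Big),\qquad\text{where}\quad\theta=2g+2+\frac{r^2}\mu+\frac{2r\log\mathcal A_{\rm typ}}{\log(r+1)} .$$

*Proof.* Take $\lambda=1$, so that $C^\emptyset\preceq C$ and $C^\emptyset\preceq I$. The part of $\operatorname{tr}C^\emptyset$ along the $r$ copies of $S_k^\perp$ is at most
$$\mu\min(\mathcal A-1,r)\le\frac{\mu r\log\mathcal A}{\log(r+1)},$$
by concavity of the logarithm. The remaining part is at most $\sum_id_i(r-r_i)\le r^2/2$. Therefore Lemma 5, (4) and $m\le2\mu$ give $\mathbb E\xi(R,p)\le\mu(\bar\delta_l+\theta)$ whenever $|R|<g$.

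The inequality of arithmetic and geometric means gives $\log\mathcal A\ge f(M_g^\emptyset)$. Apply Lemma 3(b), take expectations, and use Jensen's inequality in each $\xi_l$. ∎

When $r\to\infty$, $m/r\to\infty$, $g=o(r)$ and $\mathcal A_{\rm typ}$ stays bounded, we have $\theta=o(r)$. This is the regime in which we will use Theorem 1.

**Remark 1.** Over $\mathbb C$, with standard circular Gaussian coefficients and $C=(J^*J)^{-1}$, the bound is simpler. Integration by parts then involves $\partial H/\partial\bar t_\alpha=C'B_\alpha^*\Gamma'$, so the last term of (6) is absent. We obtain $\mathbb E\xi\le h+\lambda m+\lambda\mathbb E\operatorname{tr}C^\emptyset$. The last two terms vanish as $\lambda\to0$, by bounded convergence. With one block per layer this gives
$$\mathcal A_{\rm typ}\ge\prod_{i=1}^k\Big(1+\frac{d_i}{\delta_i+(k-i+1)m/\mu}\Big).$$

### Complex Perturbation

Because of the term $\theta$, Theorem 1 cannot detect exponential amplification. For that purpose we give the crossing entries of $T$ a complex part. We use the rotation of two Gaussian copies, as in Kane (2011), continued to complex angles.

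Let $T'$ be an independent copy of $T$. For $\zeta\in\mathbb C\setminus\{0\}$, obtain $T(\zeta)$ from $T$ by replacing the entry $t$ in each crossing position by
$$\frac{\zeta+\zeta^{-1}}2\,t+\frac{\zeta-\zeta^{-1}}{2\mathrm i}\,t' .$$
Multiplying $\zeta$ by $e^{\mathrm i\varphi}$ rotates each pair $(t,t')$. Hence the law of $(T(e^{\mathrm i\varphi}),T(e^{\tau+\mathrm i\varphi}))$ does not depend on $\varphi$.

Put $\rho=(1+\sqrt3)/\sqrt2$ and $\widetilde T=T(\rho)$. A crossing entry of $\widetilde T$ has independent real and imaginary parts, of variances $3/2$ and $1/2$. It therefore has the law of $t+z$, where $z$ is an independent circular Gaussian with $\mathbb E|z|^2=1$.

**Lemma 6.** *For the matrix $\widetilde T$ and $\lambda=0$, we have $\mathbb E\,\xi(R,p)\le4h$.*

*Proof.* By Lemma 4 with $\nu=2$, it suffices to show that $\operatorname{tr}\Gamma'_{22}\le h$ and $\mathbb E\Sigma\le h$. The first bound holds because $0\preceq\Gamma'_{22}\preceq I$ and $\Gamma'_{22}$ annihilates the range of $J'_{22}$, which has codimension $h$.

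For the second, write the crossing entries as $t+z$. Condition on everything except the vector $z=(z_\alpha)$ indexed by the positions that cross cut $l$. This fixes the injective matrix $J'_{22}$. For $\kappa>0$, append the rows $(\kappa I\;\;0)$ to the upper part of $J'$. Call the result $J_\kappa$, and put $u(z)=\log\det J_\kappa^*J_\kappa$.

By the Cauchy–Binet formula, this determinant is at least a power of $\kappa$ times $\det(J_{22}'^*J'_{22})$. So $u$ is smooth and its derivatives grow at most polynomially. Let $C_\kappa,\Gamma_\kappa,\Sigma_\kappa$ be formed from $J_\kappa$. Then
$$\frac{\partial u}{\partial z_\alpha}=\operatorname{tr}(C_\kappa J_\kappa^*B_\alpha),\qquad\frac{\partial^2u}{\partial\bar z_\alpha\partial z_\alpha}=\operatorname{tr}(B_\alpha^*\Gamma_\kappa B_\alpha C_\kappa).$$
Integration by parts, followed by taking real parts, gives
$$\mathbb E_z\Sigma_\kappa=\mathbb E_z\operatorname{Re}\sum_\alpha z_\alpha\frac{\partial u}{\partial z_\alpha}=\frac12\,\mathbb E_z\frac{d}{d\tau}u(e^\tau z)\Big|_{\tau=0}.$$

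Fix $z$. By Cauchy–Binet and Lemma 2, $u(\zeta z)$ is the logarithm of a sum of squared moduli of polynomials in $\zeta$ of degree at most $h$. It is subharmonic, so its mean over $|\zeta|=e^\tau$ is convex in $\tau$. That mean is at most $2h\tau+O(1)$ as $\tau\to\infty$, so its slope never exceeds $2h$.

The law of $z$ is invariant under multiplication by $e^{\mathrm i\varphi}$, and hence $\mathbb E\Sigma_\kappa\le h$. Finally, $\Sigma_\kappa\to\Sigma$ almost surely as $\kappa\to0$, and Fatou's lemma completes the proof. ∎

The cost of returning from $\widetilde T$ to $T$ depends only on a degree, and not on the number of variables.

**Lemma 7.** *Let $\Phi$ be a nonzero vector of polynomials in the free entries of $T$, of degree at most $D\ge1$ in the crossing entries. Then*
$$0\le\mathbb E\log\frac{\|\Phi(\widetilde T)\|}{\|\Phi(T)\|}\le D\log\rho,\qquad\mathbb E\Big(\frac{\|\Phi(\widetilde T)\|}{\|\Phi(T)\|}\Big)^{\pm1/(4D)}\le5 .$$

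*Proof.* The logarithm of the norm of a nonzero polynomial in Gaussian variables is integrable. For almost every $(T,T')$, the function $v(\zeta)=\zeta^D\Phi(T(\zeta))$ is a nonzero vector polynomial of degree at most $2D$. The mean of $\log\|v\|$ over $|\zeta|=e^\tau$ is convex in $\tau$, with slopes in $[0,2D]$. By rotation invariance, $\tau\mapsto\mathbb E\log\|\Phi(T(e^\tau))\|$ is therefore convex, with slopes in $[-D,D]$. It is even, since $T'$ and $-T'$ have the same law. This proves the first claim.

For the second, let $\|v\|$ attain its maximum $\beta$ over the unit circle at $\zeta_0$. The maximum principle, applied to $\zeta^{2D}v(1/\zeta)$, gives $\|v\|\le\rho^{2D}\beta$ on $|\zeta|=\rho$. The scalar polynomial $v_0(\zeta)=v(\zeta_0)^*v(\zeta)/\beta$ satisfies $|v_0|\le\|v\|$ and $v_0(\zeta_0)=\beta$.

Consider the ratio, in either order, of $\|\Phi(T(e^{\mathrm i\varphi}))\|$ and $\|\Phi(T(\rho e^{\mathrm i\varphi}))\|$. If $\zeta$ is the point in the denominator, the ratio is at most
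$$\rho^D\frac{|v_0(\zeta_0)|}{|v_0(\zeta)|}\le\rho^D\prod_a\Big(1+\frac3{|\zeta-a|}\Big),$$
where $a$ runs over the at most $2D$ roots of $v_0$.

Let $\pi x$, with $0\le x\le1$, be the angle between $\zeta$ and $a$, assigning any fixed direction to $a=0$. Since $|\zeta|\ge1$, we have $|\zeta-a|\ge x$. So the square root of each factor has mean at most $\int_0^1(4/x)^{1/2}dx=4$ over $\varphi$. By Hölder's inequality, the ratio raised to the power $1/(4D)$ has mean at most $4\rho^{1/4}<5$. Rotation invariance completes the proof. ∎

The following theorem is the main result of this section.

**Theorem 2.** *Suppose that Assumption 1 holds. For every division into layers and every integer $b\ge g+\max_l\bar\delta_l$,*
$$\mathcal A_{\rm typ}\ge\prod_{l=1}^g\frac{w_l}{223\,b}.$$
*Moreover, for $0<\eta\le1$,*
$$\mathbb P\Big[\mathcal A\le\prod_{l=1}^g\frac{\eta\,w_l}b\Big]\le6\,\eta^{1/33}.$$

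*Proof.* If $w_l<b$ for all $l$, both claims follow from $\mathcal A\ge1$. Otherwise, merge the last layer that has $w_l\ge b$ with all later layers. This preserves the hypothesis on $b$ and decreases neither product. So we may assume that $w_g\ge b$.

Take $\lambda=0$. Draw a uniformly random sequence $q_1,\dots,q_b$ of distinct elements of $W_g$, and put
$$\psi=\frac1{b\mu}\log\det\big(Q^*C_{q_aq_{a'}}Q\big)_{a,a'\le b}.$$
We regard $\psi$ as a function of the coefficient matrix, through $C=(J^*J)^{-1}$.

*Upper bound at $T$.* By the inequality of arithmetic and geometric means, $e^\psi\le\frac1{b\mu}\sum_a\operatorname{tr}(Q^*C_{q_aq_a}Q)$. Jensen's inequality gives
$$\log w_g+\langle\psi(T)\rangle\le\log\mathcal A.\tag{7}$$

*Lower bound at $\widetilde T$.* View $C$ as the covariance of a Gaussian vector $(x_p)$. The determinant in $\psi$ is the product over $a$ of the determinants of the conditional covariance of $Q^*x_{q_a}$ given $Q^*x_{q_1},\dots,Q^*x_{q_{a-1}}$. Conditioning on all of $x_{q_1},\dots,x_{q_{a-1}}$ can only decrease this covariance. Thus
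$$\psi\ge\frac1b\sum_{a=1}^b f\big(C^{\{q_1,\dots,q_{a-1}\}}_{q_aq_a}\big).$$
Apply Lemma 3(a) at layer $g$, and then Lemma 3(b) to the first $g-1$ layers. Including $a$ among the averaged indices, we obtain
$$\log w_g+\langle\psi(\widetilde T)\rangle\ge\Big\langle\sum_{l=1}^g\log\frac{w_l\mu}{\xi_l}\Big\rangle.\tag{8}$$
Here $\xi_l$ is evaluated at $\widetilde T$ and belongs to an admissible pair with $|R|+1\le b+g$. By (4), its excess is at most $\mu(\bar\delta_l+2b+2g)\le4b\mu$. Lemma 6 therefore gives $\mathbb E\xi_l\le16b\mu$.

*Comparison.* Let $\widehat J$ be the restriction of $J$ to the $X$ with $Q^*x_{q_a}=0$ for all $a$. Let $\Phi$ and $\widehat\Phi$ be the vectors of maximal minors of $J$ and $\widehat J$. Jacobi's formula for the minors of an inverse, together with Cauchy–Binet, gives
$$b\mu\psi=2\log\|\widehat\Phi\|-2\log\|\Phi\|.$$
At each cut, both matrices have excess at most $\mu\bar\delta_l+b\mu\le2b\mu$. Summing the bound of Lemma 2 over the cuts shows that $\Phi$ and $\widehat\Phi$ have degree at most $D=2gb\mu$ in the crossing entries. Put
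$$Y=\frac1{4D}\log\frac{\|\Phi(T)\|}{\|\Phi(\widetilde T)\|},\qquad\widehat Y=\frac1{4D}\log\frac{\|\widehat\Phi(\widetilde T)\|}{\|\widehat\Phi(T)\|}.$$
Then $\psi(\widetilde T)-\psi(T)=16g(Y+\widehat Y)$. Combining this with (7) and (8) gives
$$\log\frac{\prod_l(w_l/b)}{\mathcal A}\le\Big\langle\sum_{l=1}^g\log\frac{\xi_l}{b\mu}+16gY+16g\widehat Y\Big\rangle.\tag{9}$$

By Lemma 7, $\mathbb EY\le0$ and $\mathbb E\widehat Y\le\frac14\log\rho$. So the right side of (9) has mean at most $g\log(16\rho^4)$. Since $16\rho^4=16(7+4\sqrt3)<223$, the first claim follows.

For the second claim, divide (9) by $33g$, which turns the right side into a convex combination. Convexity of the exponential and Lemma 7 give
$$\mathbb E\Big(\frac{\prod_l(w_l/b)}{\mathcal A}\Big)^{1/(33g)}\le\frac{16+16\cdot5+16\cdot5}{33}<6 .$$
Markov's inequality completes the proof. ∎

## Sampling Patterns That Attain the Bounds

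The previous section treated Problem (i). We now turn to Problem (ii) and compare two patterns with the same number of samples. Fix an integer $s\ge2$, and suppose that every block has at least $r+s$ columns. In both patterns, any column of block $i$ that is not mentioned is sampled in its first $r_i$ rows.

**Lemma 8.** *Sample $d_i$ columns of block $i$ in full for each $i<k$, and $d_k+s$ columns of block $k$ in full. This pattern is blockwise sufficient, is uniquely completable with probability one, and satisfies*
$$K=N'+s\mu,\qquad\mathbb E\mathcal A=\prod_{i=1}^k\Big(1+\frac{d_i}{s-1}\Big).$$

*Proof.* The counts are immediate. The full columns of the first $i$ blocks span $S_i$, and a vector of $S_i$ is determined by its first $r_i$ entries. This gives uniqueness.

Let $T_0$ be the coefficient matrix of the full columns. For a full column in block $i$, the map $P_j$ projects onto $S_i^\perp\supseteq S_k^\perp$, and for the other columns $P_j=0$. Hence $\|JX\|^2$ is $\|Q^*XT_0\|_F^2$ plus a function of $(I-QQ^*)X$. It follows that $\mathcal A=1+\operatorname{tr}(T_0T_0^*)^{-1}$.

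Following Bartlett (1933), apply the Gram–Schmidt process to the rows of $T_0$, in the order $p=r,\dots,1$. For $r_{i-1}<p\le r_i$, row $p$ is standard Gaussian in a space of dimension $s+r-r_{i-1}$, and this space contains the $r-p$ rows already processed. So $\mathcal A=1+\|L^{-1}\|_F^2$ for a lower triangular matrix $L$ with independent entries. The entries below the diagonal are standard Gaussian. The diagonal entry for row $p$ is a $\chi$ variable with $\nu=s+p-r_{i-1}$ degrees of freedom.

Appending a row $(y^*,\chi)$ to a triangular matrix $L_0$ appends the row $(-y^*L_0^{-1},1)/\chi$ to its inverse. Since $\mathbb E\chi^{-2}=1/(\nu-2)$, this multiplies the mean of $1+\|L_0^{-1}\|_F^2$ by $(\nu-1)/(\nu-2)$. The product of these factors over $\nu=s+1,\dots,s+d_i$ is $1+d_i/(s-1)$. ∎

**Lemma 9.** *Sample $r+s$ columns of block $k$ in full. For each $i<k$, sample $r_i$ columns of block $i$ in their first $r_{i+1}$ rows. This pattern is uniquely completable with probability one, and it satisfies*
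$$K=N'+s\mu,\qquad\mathbb E\mathcal A\le1+\frac r{s-1}.$$

*Proof.* The count follows from
$$\sum_{i<k}r_id_{i+1}=\sum_{i<l}d_id_l=\sum_id_i(r-r_i)=N'-r\mu.$$
The full columns span $S_k$. Once $S_{i+1}$ is known, the $r_i$ selected columns of block $i$ are determined, and they span $S_i$. This gives uniqueness.

Let $T_0$ be the $r\times(r+s)$ Gaussian coefficient matrix of the full columns. Then $\|JX\|^2\ge\|Q^*XT_0\|_F^2$, so $\mathcal A\le1+\operatorname{tr}(T_0T_0^*)^{-1}$. The computation in Lemma 8, with a single block, shows that the right side has mean $1+r/(s-1)$. ∎

For a budget $K_0$, let $\mathcal A_{\rm all}$ be the least value of $\mathcal A_{\rm typ}$ over the patterns that satisfy Assumption 1 and have $K\le K_0$. Let $\mathcal A_{\rm blk}$ be the least value over those that are also blockwise sufficient.

**Theorem 3.** *In each part below, suppose that every block has at least $r+s$ columns. This is needed only for the upper bounds.*

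*(i) Fix $\varepsilon>0$, and let $K_0=(1+\varepsilon)N'$ and $s=\lfloor\varepsilon r\rfloor$. As $r\to\infty$ and $m/r\to\infty$, uniformly in $k$ and the $d_i$,*
$$\mathcal A_{\rm blk}=(1+o(1))\prod_{i=1}^k\Big(1+\frac{d_i}{\varepsilon r}\Big),\qquad\mathcal A_{\rm all}=1+\frac1\varepsilon+o(1).$$

*(ii) Let $k\ge2$, let $d_i=d$ for all $i$, and let $K_0=N'+\sum_i(m-r_i)$ and $s=k$. Then*
$$\Big(\frac d{669k}\Big)^k\le\mathcal A_{\rm blk}\le\Big(1+\frac d{k-1}\Big)^k,\qquad\mathcal A_{\rm all}\le1+2d .$$

*(iii) Let $s\ge2$ be an integer with $s\ge\min(k,\sqrt r)$, and let $K_0=N'+s\mu$. Put $\Lambda=\sum_i\log(1+d_i/s)$. Then, for an absolute constant $c>0$,*
$$c\Lambda-1\le\log\mathcal A_{\rm blk}\le2\Lambda .$$

*Proof.* Note that $r\mu\le N'\le rm$. In each part $N'+s\mu\le K_0$, so all upper bounds follow from Lemmas 8 and 9. We prove the lower bounds.

(i) Every pattern within the budget has $\delta_1\le(1+o(1))\varepsilon r$. Both target values are at most $e^{1/\varepsilon}$, so we may assume that $\mathcal A_{\rm typ}\le e^{1/\varepsilon}$. Then $\theta=o(r)$ in Theorem 1 whenever $g=o(r)$. Taking $g=1$ gives the bound on $\mathcal A_{\rm all}$.

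For $\mathcal A_{\rm blk}$, make each block with $d_i\ge\sqrt r$ a layer. Cut each maximal run of the other blocks into layers with $w_l\le2\sqrt r$, so that all but the last layer of the run have $w_l\ge\sqrt r$. Then $g\le2\sqrt r+1$. Since $\bar\delta_l\le\delta_1$, Theorem 1 gives
$$\log\mathcal A_{\rm typ}\ge\sum_l\log\Big(1+\frac{w_l}{\varepsilon r}\Big)-o(1).$$
Apply $x-x^2/2\le\log(1+x)\le x$ within the layers formed from small blocks. This shows that the sum falls short of $\sum_i\log(1+d_i/(\varepsilon r))$ by at most $1/(\varepsilon^2\sqrt r)$.

(ii) A blockwise sufficient pattern has $\delta_i\le km/\mu\le2k$. Apply Theorem 2 with one block per layer and $b=3k$.

(iii) Put $\gamma=446e$. If $r<\gamma s$, then $\Lambda\le\gamma$ and the claim holds for $c\le1/\gamma$. Otherwise go through the blocks in order, and close a layer as soon as $w_l\ge\gamma s$. Add any leftover blocks to the last layer. Then $g\le\min(k,r/s)\le s$ and $\bar\delta_l\le s$. Theorem 2 with $b=2s$ gives
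$$\log\mathcal A_{\rm typ}\ge\sum_l\log\frac{w_l}{446s},$$
and each term is at least $1$. In each layer, the blocks other than the one that closed it have total increment below $2\gamma s$. So layer $l$ contributes at most $2\gamma+\log(1+w_l/s)$ to $\Lambda$. This is at most an absolute constant times $\log(w_l/(446s))$. ∎

For equal increments, the product in (i) is $(1+\frac1{k\varepsilon})^k$. For unit increments it tends to $e^{1/\varepsilon}$, against $1+1/\varepsilon$ without the blockwise requirement.

The budget in (ii) is that of the uniqueness theorem of Ashraphijuo and Wang (2018). For $d\ge k$ the upper bound on $\mathcal A_{\rm blk}$ is at most $(3d/k)^k$, so the two bounds agree up to the constant in the base. For $d=2000k$, every finitely completable, blockwise sufficient pattern within this budget has $\mathcal A_{\rm typ}\ge e^{\sqrt{r/2000}}$, whereas $\mathcal A_{\rm all}=O(\sqrt r)$.

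**Remark 2.** The pattern of Lemma 9 does not merely move the exponential error into the smaller subspaces. Let $\Pi_l$ be the projection onto $S_l$ that preserves the first $r_l$ coordinates, and put $\Pi_{k+1}=I$. Let the superscript $(l)$ pick out $r_l$ of the selected columns of block $l$, so that $T^{(l)}$ is an $r_l\times r_l$ Gaussian matrix. Since $\Pi_{l+1}-\Pi_l$ annihilates $S_l$, a perturbation $\dot U=XT+V\dot T$ satisfies, for $j$ in block $i$,
$$\dot u_j=\Pi_i\dot u_j+\sum_{l\ge i}(\Pi_{l+1}-\Pi_l)\,\dot U^{(l)}\,(T^{(l)})^{-1}(t_{pj})_{p\le r_l}.$$
The right side involves only sampled entries. For uniformly random $V$, we have $\|\Pi_l\|\le\|G\|\|G_0^{-1}\|$, where $G$ is a Gaussian basis of $S_l$ and $G_0$ is its top square. The inverse of an $n\times n$ Gaussian matrix has norm above $x\sqrt n$ with probability $O(1/x)$ (Edelman 1988). So, with probability at least $0.99$, the first-order sensitivity of the whole matrix to the samples is bounded by a fixed polynomial in $m$ and $n_k$.

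**Remark 3.** For $k\ge2$, the pattern of Lemma 9 has $K_1=r_1d_2<N_1'$. The condition in Theorem 1 of Ashraphijuo and Wang (2018) is therefore not necessary for finite completability, although it is stated there as necessary and sufficient. None of our proofs relies on that theorem.

## Conclusions

We have studied how noise propagates in the completion of nested subspaces, for isotropic Gaussian coefficients, $m\ge2r$ and patterns fixed in advance. Our results concern the Cramér–Rao bound, and hence small noise. When every block supplies the constraints for its own subspace and the total surplus is limited, the amplification compounds over the subspaces, wherever the samples are placed. At the sample count of the known uniqueness theorem it can be exponential in $\sqrt r$. Moving constraints to the last block removes the compounding without increasing the number of samples.

Two questions remain open. Our bounds do not match when the surplus $s$ is much smaller than both $k$ and $\sqrt r$. Also, the attaining patterns use fully sampled columns. The lower bounds hold equally for patterns with one constraint per column, but we have not shown that such patterns attain them.
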